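\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\mathrm{conv}}

\title{Robust MPC with Parametric and Additive Uncertainty: One Program, Exponential ISS, and Region of Attraction Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust Model Predictive Control (MPC) of constrained linear systems with polytopic matrix uncertainty and a bounded additive disturbance. The net-additive design of Bujarbaruah et al.\ solves $N$ programs per step and is input-to-state stable (ISS) with respect to a signal that contains the model error. We show that its closed loop can be unstable with no disturbance. We give a controller that stores one scalar and solves one linearly constrained program of fixed horizon $N$ and size $O(N^2)$. We assume a robust control invariant terminal polytope that admits zero input at the origin, and a disturbance set with the origin in its interior. We then prove recursive feasibility and exponential ISS with respect to the additive disturbance alone, for time-varying matrices and any objective. The region of attraction contains the convex hull of the feasible sets, over all horizons up to $N$, of the net-additive, system level and vertex-control tube designs with the same terminal set and polytopic template. If the terminal set is strictly contractive, it also contains $1-q^N$ times the feasible set without terminal constraint, for an explicit and sharp $q<1$. With a linear terminal law, standard quadratic costs and an admissible nominal model, a variant also keeps the nominal cost bound of the net-additive design. In general no robustly stabilizing memoryless feedback can do so.
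\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) enforces state and input constraints by planning over a finite horizon \cite{kouvaritakis}. If a linear model is perturbed only by an additive disturbance, constraint tightening and affine disturbance feedback lead to convex problems with well understood guarantees \cite{chisci,goulart}. If the system matrices are uncertain as well, the prediction error depends on the plan, and optimizing the feedback online is harder.

Bujarbaruah, Rosolia, St\"urz and Borrelli \cite{source} cover both uncertainties by one ``net-additive'' disturbance along the horizon, but compute the terminal set from the exact uncertainty. The two descriptions differ, so a shifted plan cannot be extended by the terminal law. They therefore solve one program for each horizon $1,\dots,N$. They prove that one of these stays feasible, and that the closed loop is input-to-state stable (ISS) with respect to the net-additive disturbance. That signal contains the model error and does not vanish with the physical disturbance. The same notion of stability is used in \cite{bujar}.

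Chen et al.\ \cite{chen} optimize the net-additive bound online through System Level Synthesis, still with a varying horizon. Sieber, Didier and Zeilinger \cite{sieber}, whose work is closest to ours, obtain a fixed horizon for this parametrization. They replace the terminal set by one built for an auxiliary additive system, and analyze stability through that system. Tubes with vertex controls \cite{langson,villanueva} treat the uncertain matrices directly, with cross sections from a fixed family. Parsi et al.\ \cite{parsi} obtain recursive feasibility and ISS from tightenings found offline by nonconvex optimization.

In this paper every predicted cross section is the sum of a net-additive part and a scaled copy of the terminal set, and the latter is propagated with the exact uncertainty. Given a robust control invariant terminal polytope (Assumption~\ref{as:term}), we obtain the following.
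\begin{itemize}
\item One program of fixed horizon is recursively feasible (Theorem~\ref{th:feas}). The closed loop is exponentially ISS with respect to the additive disturbance alone (Theorem~\ref{th:iss}). This needs no linear stabilizing gain, terminal cost or small-gain condition, and any feasible point may be applied.
\item For the same terminal set and template, the region of attraction (ROA) contains the convex hull of the feasible sets of \cite{source,chen,langson} over all horizons up to $N$. For a strictly contractive terminal set, the terminal constraint shrinks the feasible set by at most a factor $1-q^N$, and $q$ is sharp. Up to this factor, the ROA then also contains that of \cite{sieber} with the same template, whatever horizon and terminal ingredients are used there (Theorem~\ref{th:roa} and Remark~\ref{rem:sieber}).
\item In the setting of \cite{source}, with a polyhedral norm and an admissible nominal model, a variant also keeps the Lyapunov inequality and the nominal cost bound of \cite{source} (Theorem~\ref{th:cost}). An example shows that the controller of \cite{source}, and every memoryless feedback with its cost bound, can be unstable with no disturbance (Proposition~\ref{pr:memory}).
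\end{itemize}

Several ingredients are borrowed. The net-additive part is the parametrization of \cite{chen,sieber}. Splitting the state between two controllers is the idea of interpolation-based control \cite{bacic,nguyen}, and scaled cross sections come from \cite{langson}. The use of a gauge as a Lyapunov function follows \cite{blanchini}. Enforcing stability by a constraint is the approach of \cite{scokaert,didier}, and a vanishing correction to the terminal law appears in \cite{chisci}. Liu and Ozay \cite[Theorem~5]{liu} obtain a rate of the same form as $q$, by a convex mixing argument, for exact backward reachable sets under additive disturbances. Our parametrization allows such an argument inside a program of size $O(N^2)$. For the programs of \cite{source,chen} the conclusion can fail (Section~\ref{ssec:ex2}).

\subsection*{Notation}
We write $\|\cdot\|$ for the $\infty$-norm, $\oplus$ for the Minkowski sum and $a+S$ for a translate of the set $S$. Polytopes are bounded. For convex $S$ and $a,a'\ge0$ we often use $aS\oplus a'S=(a+a')S$. A state-input pair is $z=(x,u)$, and $\Pi z=x$.

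\section{Problem Formulation}\label{sec:prob}
Let $x_t\in\R^d$ and $u_t\in\R^m$ obey
\begin{equation}\label{eq:sys}
x_{t+1}=G_tz_t+w_t,\qquad w_t\in\W,
\end{equation}
where $G_t=[A_t\ B_t]$ is an unknown element of $\mathcal G=\conv(G^1,\dots,G^{n_g})$. It may vary arbitrarily with time, which includes the constant mismatch of \cite{source}. We require $z_t\in\Z=\X\times\mathcal U$ for all $t$. Throughout, $\X$ and $\mathcal U$ are polytopes, $\W$ is convex and compact, and all three have the origin in their interior.

For comparison we restate the design of \cite{source}, with a polyhedral norm bound imposed at each stage. Its data are a nominal model $\bar G=[\bar A\ \bar B]$, a terminal polytope $\X_f$, and a norm ball $\tilde\W$ that contains
\[
\tilde w=(G-\bar G)z+w\quad\text{for all }G\in\mathcal G,\ z\in\Z,\ w\in\W.
\]
For horizon $n=1$ it requires $z_0\in\Z$ and $G^iz_0+\W\subseteq\X_f$ for all $i$. For $n\ge2$ it predicts
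\begin{equation}\label{eq:src}
x_{k+1}=\bar Gz_k+\tilde w_k,\qquad u_k=\bar u_k+\sum_{j<k}M_{k,j}\tilde w_j,
\end{equation}
and requires $z_0,\dots,z_{n-1}\in\Z$ and $x_n\in\X_f$ for all $\tilde w_k\in\tilde\W$. The cost is $\sum_{k<n}\ell(\bar z_k)+\bar x_n^\top P_N\bar x_n$ along the nominal trajectory, with $\ell(z)=x^\top Px+u^\top Ru$. Let $\mathcal F_n$ be the set of initial states feasible at horizon $n$, and let $J^\star(x)$ be the least cost over all $n\le N$. The first input of a minimizer is applied. The main results of \cite{source} are the invariance of $\bigcup_{n\le N}\mathcal F_n$ and
\begin{equation}\label{eq:srciss}
J^\star(x_{t+1})-J^\star(x_t)\le-\ell(z_t)+L\|\tilde w_t\|,
\end{equation}
where $\tilde w_t=x_{t+1}-\bar Gz_t$. Three difficulties remain:
\begin{itemize}
\item[(A)] The sets $\mathcal F_n$ need not be nested, so all $N$ programs are solved.
\item[(B)] A net-additive tube may be safe forever and still never fit into $\X_f$, so longer horizons need not help.
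\item[(C)] Inequality \eqref{eq:srciss} does not imply stability when $w_t\equiv0$, because $\tilde w_t$ depends on $z_t$.
\end{itemize}

\noindent\textbf{Main Idea}: The design above switches from the net-additive description to the exact one all at once. We carry both at every stage, and let the optimizer move any portion of the state from one to the other. The choice of horizon then becomes a convex decision, which resolves (A). The transfer can be gradual, which resolves (B). For (C), we force the net-additive part below a decaying bound.

\section{Robust MPC Design}\label{sec:design}
\subsection{Uncertainty Templates}
\begin{definition}[Template]
A template consists of a polytope $\B\subset\R^{n_\xi}$, a polyhedral cone $\mathcal S$, a linear map $\sigma\mapsto\Sigma(\sigma)\in\R^{d\times n_\xi}$ and matrices $F,E$ such that
\begin{equation}\label{eq:template}
\Sigma(\sigma)\B=\{r\in\R^d:Fr\le E\sigma\}\quad\forall\sigma\in\mathcal S.
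\end{equation}
\end{definition}
Three templates are in common use.
\begin{itemize}
\item \emph{Scaled polytopes}: $\Sigma(\sigma)=\sigma I_d$ with $\sigma\ge0$ \cite{sieber}. The choice $\B=\tilde\W$ corresponds to \cite{source}.
\item \emph{Boxes}: $\B=[-1,1]^d$ and $\Sigma(\sigma)=\mathrm{diag}(\sigma)$ with $\sigma\ge0$ \cite{chen}.
\item \emph{Vertex templates}: $\B$ is the unit simplex, and the columns of $\Sigma(\sigma)$ are the vertices of a scaled polytope \cite{langson} or of a configuration-constrained one \cite[Theorem~2]{villanueva}.
\end{itemize}
We fix an arbitrary template from now on.

\subsection{Terminal Set}
\begin{assumption}\label{as:term}
We are given a polytope $\Z_f\subseteq\Z$ with $0\in\Z_f$ and a number $\delta\in[0,1)$ such that, with $\X_f=\Pi\Z_f$,
\begin{equation}\label{eq:term}
G^i\Z_f\oplus\W\subseteq(1-\delta)\X_f,\qquad i=1,\dots,n_g.
\end{equation}
We call $\X_f$ strictly contractive if $\delta>0$.
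\end{assumption}
The terminal polytope of \cite{source} satisfies this with $\delta=0$ and $\Z_f=\{(x,Kx):x\in\X_f\}$. It contains the origin because it is closed and invariant under a Schur matrix. Assumption~\ref{as:term} also admits sets that are invariant only under nonlinear feedback.

By \eqref{eq:term} we have $\W\subseteq\X_f$. Hence $\X_f=\{x:H_lx\le1\ \forall l\}$ for finitely many nonzero rows $H_l$. Define
\begin{gather*}
\gamma(x)=\max_lH_lx,\qquad c_f=\max_l\|H_l^\top\|_1,\\
\rho=\max_i\max_{z\in\Z_f}\gamma(G^iz).
\end{gather*}
The gauge $\gamma$ is sublinear, is bounded below by a positive multiple of $\|x\|$, and satisfies $\gamma(x)\le c_f\|x\|$. Since $\max_{w\in\W}H_lw>0$ for each $l$, \eqref{eq:term} gives $\rho<1$. For the same reason, a polytope that satisfies \eqref{eq:term} for $(1+\varepsilon)\W$ with $\varepsilon>0$ is strictly contractive for $\W$.

\subsection{Control Policy Parametrization}
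Let $\xi_0,\xi_1,\ldots\in\B$ be auxiliary disturbances. Below, a map with index $k$ is an affine function of $(\xi_0,\dots,\xi_{k-1})$, and is constant for $k=0$. We usually omit the arguments.

\begin{definition}[Plan]
A plan of length $n\ge0$ consists of maps $p_k$ into $\R^{d+m}$ and scalars $\alpha_k\ge0$ for $0\le k\le n$, and of maps $y_k,s_k^1,\dots,s_k^{n_g}$ into $\R^d$, vectors $\sigma_k\in\mathcal S$ and scalars $\mu_k\in[0,1]$ for $0\le k<n$. For all $i$ and all auxiliary disturbances they satisfy
\begin{subequations}\label{eq:plan}
\begin{align}
&p_k+\alpha_k\Z_f\subseteq\Z,\label{eq:pa}\\
&\Pi p_{k+1}=y_k+\Sigma(\sigma_k)\xi_k,\label{eq:pb}\\
&s_k^i+\mu_k\W\subseteq y_k+\Sigma(\sigma_k)\B,\label{eq:pc}\\
&G^ip_k-s_k^i+\alpha_kG^i\Z_f\oplus(1-\mu_k)\W\subseteq\alpha_{k+1}\X_f,\label{eq:pd}
\end{align}
\end{subequations}
with $k\le n$ in \eqref{eq:pa} and $k<n$ otherwise. The plan \emph{covers} $x$ if $x\in\Pi p_0+\alpha_0\X_f$. It is \emph{closed} if $p_n=0$ and $\alpha_n=1$.
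\end{definition}
The predicted pair lies in $p_k+\alpha_k\Z_f$. Under the model $G^i$, the portion $s_k^i+\mu_kw$ of its successor is assigned to the net-additive part, and the rest to the scaled terminal set.

By \eqref{eq:term}, a closed plan of length $n$ can be extended by an \emph{idle stage}: take $y_n$, $s_n^i$, $\sigma_n$, $\mu_n$ and $p_{n+1}$ equal to zero, and $\alpha_{n+1}=1$. The \emph{idle plan} has $p_0=0$, $\alpha_0=1$ and only idle stages. It covers exactly $\X_f$.

We call a plan \emph{lumped} if $\alpha_k=0$, $\mu_k=1$ and $s_k^i=G^ip_k$ throughout. Then \eqref{eq:plan} reduces to \eqref{eq:pb} and
\begin{equation}\label{eq:lumped}
p_k\in\Z,\qquad G^ip_k+\W\subseteq y_k+\Sigma(\sigma_k)\B.
\end{equation}
Let $\mathcal L_n$ be the set of states covered by a lumped plan of length $n-1$ that also satisfies, for all $i$ and all auxiliary disturbances,
\begin{equation}\label{eq:last}
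G^ip_{n-1}+\W\subseteq\X_f.
\end{equation}
A lumped plan of length $n$ with $\Pi p_n\in\X_f$ satisfies \eqref{eq:last}.

\begin{remark}\label{rem:embed}
For the matching template and terminal set, $\mathcal L_n$ contains the horizon-$n$ feasible sets of the earlier designs. For \cite{source}, $\mathcal F_1=\mathcal L_1$. For $n\ge2$, let $\Sigma(\tilde\sigma)\B=\tilde\W$ and put $\tilde w_k=\Sigma(\tilde\sigma)\xi_k$, $p_k=z_k$, $y_k=\bar Gp_k$ and $\sigma_k=\tilde\sigma$ in \eqref{eq:src}. The definition of $\tilde\W$ gives \eqref{eq:lumped} and \eqref{eq:last}. For \cite{chen}, in the form \cite[problem~(23)]{sieber}, $p_k$ is the nominal pair plus the system response, and the over-approximation constraint there is the inclusion in \eqref{eq:lumped}. For tubes with vertex controls \cite{langson,villanueva} that end in $\X_f$, $p_k$ is the combination of the vertex state-input pairs with weights $\xi_{k-1}$, and $p_0$ uses the weights of the initial state.
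\end{remark}

\subsection{MPC Problem with Fixed Horizon}
Fix $N\ge1$ and $\lambda\in(0,1)$. A plan is \emph{$b$-bounded} if $\|p_k\|\le\lambda^kb$ for all $k$ and all auxiliary disturbances. The controller stores a scalar budget $b_t\ge0$. At time $t$ it optimizes over a plan, an input $u_t$ and a scalar $g$, subject to
\begin{subequations}\label{eq:mpc}
\begin{align}
&\text{the plan is closed, of length $N$, and $b_t$-bounded},\\
&(x_t,u_t)\in p_0+g\Z_f,\label{eq:init}\\
&0\le g\le\alpha_0,\qquad g\le\gamma(x_t)+c_fb_t.\label{eq:g}
\end{align}
\end{subequations}
The objective is arbitrary until Theorem~\ref{th:cost}. The input $u_t$ is applied. For parameters $\beta>0$ and $\eta\ge0$, the budget is
\begin{equation}\label{eq:budget}
\begin{gathered}
b_0=\beta\|x_0\|,\qquad b_{t+1}=\lambda b_t+\eta\,\omega_t,\\
\omega_t=\max\Big\{0,\ \max_l\big(H_lx_{t+1}-\max_iH_lG^iz_t\big)\Big\}.
\end{gathered}
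\end{equation}
The number $\omega_t$ is computed from measurements, and \eqref{eq:sys} gives $0\le\omega_t\le\gamma(w_t)$. Thus the budget is refilled only by motion that no admissible matrix explains.

All constraints in \eqref{eq:mpc} are linear after dualization. By \eqref{eq:template} and the inequality descriptions of $\Z$ and $\X_f$, each condition on the plan is a finite list of requirements
\[
a+\sum_{j}\max_{\xi\in\B}a_j^\top\xi\le0.
\]
The sum has at most $N$ terms, and $a$ and $a_j$ are affine in the decision variables. The sets $\W$ and $\Z_f$ enter these only through support function values in fixed directions. Each maximum is replaced by its linear programming dual. This gives $O(n_gN^2)$ variables and constraints, with a constant polynomial in the sizes of the descriptions of $\Z$, $\Z_f$, $\X_f$ and the template. For fixed system data, the $N$ programs of \cite{source} have $\Theta(N^3)$ variables in total. Their multi-step programs avoid the factor $n_g$, which we share with \cite{chen,sieber}.

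\section{Feasibility and Stability}\label{sec:main}
\subsection{Feasibility}
Let $\mathcal R_N$ be the set of states covered by a closed plan of length $N$. Put
\[
z_{\max}=\max_{z\in\Z}\|z\|,\qquad\beta_0=c_fz_{\max}\lambda^{1-N}.
\]
\begin{theorem}\label{th:feas}
Let Assumption~\ref{as:term} hold, $\beta\ge\beta_0$ and $x_0\in\mathcal R_N$. Apply any feasible point of \eqref{eq:mpc} at each step. Then, for all sequences $G_t\in\mathcal G$ and $w_t\in\W$, problem \eqref{eq:mpc} is feasible, $x_t\in\mathcal R_N$ and $z_t\in\Z$ at every $t\ge0$.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

Let $\mathcal A_N$ be the set of states covered by any plan of length $N$, closed or not. It is the feasible set without terminal constraint.
\begin{theorem}\label{th:roa}
Let Assumption~\ref{as:term} hold.
\begin{itemize}
\item[(i)] $\mathcal R_N$ is a polytope, $\mathcal R_N\subseteq\mathcal R_{N+1}$, and
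\[
\conv(\mathcal L_1\cup\dots\cup\mathcal L_N)\subseteq\mathcal R_N.
\]
\item[(ii)] Suppose $\delta>0$. Choose $\kappa>1$ with $\X\subseteq\kappa\X_f$, and let $q=(\kappa-1)/(\kappa-1+\delta)$. Then
\begin{equation}\label{eq:sandwich}
(1-q^N)\mathcal A_N\oplus q^N\X_f\subseteq\mathcal R_N\subseteq\mathcal A_N.
\end{equation}
\item[(iii)] For each $\kappa>1$ and $\delta\in(0,1)$ there is an instance in which the first inclusion in \eqref{eq:sandwich} is an equality for every $N$.
\end{itemize}
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{remark}\label{rem:sieber}
Lumped plans do not involve $\Z_f$. Suppose the feasible points of some design extend to lumped plans of every length in our template, and let $\mathcal F$ be its feasible set. For $\delta>0$, \eqref{eq:sandwich} then gives $(1-q^N)\mathcal F\subseteq\mathcal R_N$. This applies to the fixed-horizon design \cite[problem~(32)]{sieber}. Its terminal law is affine in the auxiliary disturbances, and its terminal conditions \cite[Lemma~2, (28), (29), (31)]{sieber} give \eqref{eq:pb} and \eqref{eq:lumped} at every later stage. It also applies to tubes with vertex controls that end in an invariant set of the template.
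\end{remark}

\subsection{Stability}
\begin{theorem}\label{th:iss}
Under the hypotheses of Theorem~\ref{th:feas}, let $\max\{\rho,\lambda\}<\nu<1$ and define
\[
a=\frac{\rho c_f+\max_{i,l}\|(H_lG^i)^\top\|_1}{\nu-\lambda},\qquad U_t=\gamma(x_t)+ab_t.
\]
Then
\begin{equation}\label{eq:lyap}
U_{t+1}\le\nu U_t+(1+a\eta)\gamma(w_t).
\end{equation}
Hence there is a constant $C$, independent of $x_0$, of the uncertainty sequences and of the feasible points applied, such that
\begin{equation}\label{eq:iss}
\|x_t\|\le C\nu^t\|x_0\|+C\sum_{j=0}^{t-1}\nu^{t-1-j}\|w_j\|\quad\forall t\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}
The model error does not appear in \eqref{eq:iss}. For $w_t\equiv0$ the origin is exponentially stable on $\mathcal R_N$ for every admissible plant. We therefore call $\mathcal R_N$ the ROA.

Next we show that the guarantee \eqref{eq:srciss} need not be given up. We use the ingredients of \cite{source} and an admissible nominal model.
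\begin{assumption}\label{as:cost}
We have $\bar G\in\mathcal G$ and $\Z_f=\{(x,Kx):x\in\X_f\}$. The matrices $P,R,P_N$ are positive definite and, with $\bar A_K=\bar A+\bar BK$,
\begin{equation}\label{eq:lmi}
\bar A_K^\top P_N\bar A_K+P+K^\top RK\preceq P_N.
\end{equation}
Moreover $0\in\B$, and $\Sigma(\tilde\sigma)\B=\tilde\W$ for some $\tilde\sigma\in\mathcal S$.
\end{assumption}
Call a plan of length $n$ \emph{consistent} if, for all $k<n$ and all auxiliary disturbances,
\begin{equation}\label{eq:cons}
\bar Gp_k-y_k+\alpha_k\bar G\Z_f\subseteq\alpha_{k+1}\X_f.
\end{equation}
This says that a nominal transition is compatible with $\xi_k=0$. For a plan of length $N$ put $v_k=[-K\ \ I_m]\,p_k(0)$ and $v=(v_0,\dots,v_{N-1})$. Define
\[
J(x,v)=\sum_{k<N}\ell(\bar z_k)+\bar x_N^\top P_N\bar x_N,
\]
where $\bar x_0=x$, $\bar u_k=K\bar x_k+v_k$ and $\bar x_{k+1}=\bar G\bar z_k$. Minimizing $J(x_t,v)$ subject to \eqref{eq:mpc} and \eqref{eq:cons} is a convex quadratic program. Denote its value by $V(x_t,b_t)$. Let $\bar{\mathcal R}_N\subseteq\mathcal R_N$ be the set of states covered by a consistent closed plan of length $N$.

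\begin{theorem}\label{th:cost}
Let Assumptions~\ref{as:term} and \ref{as:cost} hold, and apply a minimizer of this quadratic program at each step. Then $\conv(\mathcal F_1\cup\dots\cup\mathcal F_N)\subseteq\bar{\mathcal R}_N$. There are $\beta_1,c_1,c_2,L>0$ such that, for $\beta\ge\beta_1$ and $x_0\in\bar{\mathcal R}_N$:
\begin{itemize}
\item[(i)] The program stays feasible, and the conclusions of Theorems~\ref{th:feas} and \ref{th:iss} hold.
\item[(ii)] $V_t=V(x_t,b_t)$ satisfies $c_1\|x_t\|^2\le V_t\le c_2\|x_t\|^2$ and
\[
V_{t+1}-V_t\le-\ell(z_t)+L\|\tilde w_t\|.
\]
\item[(iii)] If $x_0\in\bigcup_{n\le N}\mathcal F_n$, then $V_0\le J^\star(x_0)$ and, for all $T$,
\[
\sum_{t<T}\ell(z_t)\le J^\star(x_0)+L\sum_{t<T}\|\tilde w_t\|.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{remark}
Under both assumptions one controller has all these properties. Take $\beta\ge\max\{\beta_0,\beta_1\}$, and impose \eqref{eq:cons} exactly when $x_0\in\bar{\mathcal R}_N$. This costs one linear feasibility test at $t=0$.
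\end{remark}

\section{Analytical Examples}\label{sec:ex}
\subsection{Stability Comparison with \cite{source}}
Take $d=m=1$, $A\in[-0.3,1.3]$, $\bar A=0.5$, $B=\bar B=1$, $\W=[-0.1,0.1]$ and $\X=\mathcal U=[-1,1]$. Let $K=-0.5$, $P=1$, $R=4$ and $P_N=2$. Then $|A+BK|\le0.8$, the maximal robust positive invariant set is $\X_f=[-1,1]$, and \eqref{eq:lmi} holds with equality. All assumptions of \cite{source} hold. So do ours, with $\B=\tilde\W=[-0.9,0.9]$.

\begin{proposition}\label{pr:memory}
In this example let $N\ge1$. Consider the controller of \cite{source}, or any time-invariant state feedback whose infinite-horizon cost on the undisturbed nominal plant is at most $J^\star(x_0)$ for all $|x_0|\le3/4$. For the constant plant $A=1.3$ and $w_t\equiv0$,
\[
|x_{t+1}|>1.03\,|x_t|\quad\text{whenever }0<|x_t|\le3/4.
\]
In particular, the origin is unstable.
\end{proposition}
\begin{proof}
For $|x|\le3/4$ the input $u=-x/6$ is feasible at horizon one, because $|Ax+u|\le0.85$. Its cost is $\frac43x^2$, so $J^\star(x)\le\frac43x^2$. The input $u$ of either controller therefore satisfies
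\[
x^2+4u^2+(x/2+u)^2\le\tfrac43x^2,
\]
since the left side is a lower bound both for the predicted cost at any horizon and for the nominal closed-loop cost. With $u=-kx$ this reads $5k^2-k\le1/12$, which forces $k<0.27$. The successor for $A=1.3$ is $(1.3-k)x$.
\end{proof}
This does not contradict \eqref{eq:srciss}, since here $\tilde w_t=0.8x_t$. It shows that parts (i) and (iii) of Theorem~\ref{th:cost} cannot hold together for a memoryless law. One stored scalar is enough.

\subsection{ROA Comparison with \cite{source} and \cite{chen}}\label{ssec:ex2}
Let $d=2$ and $0<\varepsilon<1/8$, and use the box template. In this example subscripts on $x$ and $w$ denote coordinates, and $\zeta(x)=x_1-x_2$. Take
\begin{gather*}
A=\theta I_2,\quad\theta\in[\tfrac14,\tfrac12],\quad B=[\tfrac12\ \ {-\tfrac12}]^\top,\\
\X=[-4,4]^2,\quad\mathcal U=[-\varepsilon,\varepsilon],\quad Kx=-\zeta(x)/4,\\
\W=\{w:|w_1+w_2|\le1,\ |\zeta(w)|\le\varepsilon\}.
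\end{gather*}
The states admissible under $K$ form $\X_f=\{x\in\X:|\zeta(x)|\le4\varepsilon\}$. Their successors satisfy $|\zeta(x^+)|\le2\varepsilon$ and $\|x^+\|\le3$. So $\X_f$ is the maximal robust positive invariant set, and \eqref{eq:term} holds with $\delta=1/4$.

We have $\zeta(x^+)=\theta\zeta(x)+u+\zeta(w)$. Hence $|\zeta(x)|\le8\varepsilon$ on $\mathcal L_1$. For $n\ge2$, a plan defining $\mathcal L_n$ has $\Pi p_{n-1}\in\mathcal L_1$. As $\xi_{n-2}$ varies, $\Pi p_{n-1}$ fills a box containing a translate of $\W$. Both sides of this box have length at least one, so it contains a point with $|\zeta|\ge1>8\varepsilon$. Thus $\mathcal L_n$ is empty for all $n\ge2$. With this terminal set, the feasible sets of \cite{source} (for the $\infty$-norm) and of \cite{chen}, over all horizons, occupy at most a fraction $2\varepsilon$ of the area of $\X$.

On the other hand, each $x\in\X$ is covered by the lumped plan $p_0=(x,0)$, $p_k=(4\xi_{k-1},0)$ of any length. So $\mathcal A_N=\X$. By \eqref{eq:sandwich} with $\kappa=2/\varepsilon$, $\mathcal R_N$ converges to all of $\X$. The ratio of the areas is thus unbounded over $\varepsilon$ and $N$.

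\section{Conclusions}
We added a scaled terminal set and a decaying bound to the net-additive parametrization. Under Assumption~\ref{as:term}, this gives one recursively feasible program whose closed loop is exponentially ISS with respect to the additive disturbance alone. Its ROA contains those of the varying-horizon designs with the same terminal set and template. For a strictly contractive terminal set, the loss due to the terminal constraint decays at a sharp exponential rate. These comparisons are relative to the template, and we do not claim that $\mathcal R_N$ approaches the maximal robust control invariant set. Our complexity statements concern program size, and we have not measured solver times.

\section*{Appendix}
\subsection*{A. Shifting a Plan}
The \emph{shift at $\xi_0\in\B$} of a closed plan of length $N$ is obtained by fixing the first argument of all maps at $\xi_0$, discarding stage $0$, lowering all indices by one, and appending an idle stage. It is again a closed plan of length $N$, and it covers $\Pi p_1(\xi_0)+\alpha_1\X_f$. The shift of a $b$-bounded plan is $\lambda b$-bounded.

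\begin{lemma}\label{lem:shift}
Consider a closed plan of length $N$.
\begin{itemize}
\item[(i)] If it is $b_t$-bounded and covers $x_t$, it is part of a feasible point of \eqref{eq:mpc}. Conversely, every feasible point satisfies $z_t\in p_0+\alpha_0\Z_f\subseteq\Z$.
\item[(ii)] If $z\in p_0+\alpha_0\Z_f$, $G\in\mathcal G$ and $w\in\W$, then some shift covers $Gz+w$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $e=x_t-\Pi p_0$ and $g=\gamma(e)$. Then $g\le\alpha_0$ because the plan covers $x_t$. Also $g\le\gamma(x_t)+\gamma(-\Pi p_0)\le\gamma(x_t)+c_fb_t$. Since $e\in g\X_f$, there is $z'\in g\Z_f$ with $\Pi z'=e$. The input of $p_0+z'$ satisfies \eqref{eq:init}. The converse follows from $g\Z_f\subseteq\alpha_0\Z_f$ and \eqref{eq:pa}.

(ii) Write $G=\sum_i\theta_iG^i$ with convex weights, and put $s=\sum_i\theta_is_0^i$. Averaging \eqref{eq:pc} and using \eqref{eq:pb} gives $\xi_0\in\B$ with $s+\mu_0w=\Pi p_1(\xi_0)$. Averaging \eqref{eq:pd} gives $Gz-s+(1-\mu_0)w\in\alpha_1\X_f$. Adding the two shows that $Gz+w\in\Pi p_1(\xi_0)+\alpha_1\X_f$.
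\end{proof}

\subsection*{B. Proof of Theorem~\ref{th:feas}}
We first find a $b_0$-bounded closed plan covering $x_0$.

\noindent\textbf{Case 1: ($x_0\in\X_f$)} The idle plan covers $x_0$ and is $0$-bounded.

\noindent\textbf{Case 2: ($x_0\notin\X_f$)} Here $c_f\|x_0\|\ge\gamma(x_0)>1$, so $\lambda^kb_0\ge z_{\max}$ for $k<N$. Every closed plan has $p_N=0$, and $p_k\in\Z$ by \eqref{eq:pa} and $0\in\Z_f$. So any closed plan of length $N$ covering $x_0$ is $b_0$-bounded.

By Lemma~\ref{lem:shift}(i), \eqref{eq:mpc} is feasible at $t=0$. Suppose a feasible point is applied at time $t$. By Lemma~\ref{lem:shift}, $z_t\in\Z$ and some shift covers $x_{t+1}$. This shift is $b_{t+1}$-bounded because $b_{t+1}\ge\lambda b_t$. Thus $x_{t+1}\in\mathcal R_N$, and \eqref{eq:mpc} is feasible at $t+1$. \hfill$\square$

\subsection*{C. Proof of Theorem~\ref{th:roa}}
(i) The set $\mathcal R_N$ is a projection of a polyhedron and lies in $\X$, so it is a polytope. Appending an idle stage gives $\mathcal R_N\subseteq\mathcal R_{N+1}$. Take a lumped plan of length $n-1$ satisfying \eqref{eq:last}. Add a stage with $y_{n-1}$, $s_{n-1}^i$, $\sigma_{n-1}$, $\mu_{n-1}$ and $p_n$ equal to zero, and $\alpha_n=1$. Since $\alpha_{n-1}=0$, condition \eqref{eq:pd} for this stage is \eqref{eq:last}, and the other conditions are immediate. Hence $\mathcal L_n\subseteq\mathcal R_n\subseteq\mathcal R_N$ for $n\le N$. Convexity gives the claim.

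(ii) The second inclusion holds by definition. For the first, take a plan of length $N$ covering $x$, and mark its data with hats. Let $\tau_k=1-q^{N-k}$, so that $1>\tau_0>\dots>\tau_N=0$. Define
\begin{gather*}
p_k=\tau_k\hat p_k,\qquad\alpha_k=\tau_k\hat\alpha_k+1-\tau_k,\\
(y_k,s_k^i,\sigma_k,\mu_k)=\tau_{k+1}(\hat y_k,\hat s_k^i,\hat\sigma_k,\hat\mu_k).
\end{gather*}
Then $p_N=0$ and $\alpha_N=1$. Conditions \eqref{eq:pb} and \eqref{eq:pc} follow by scaling. Condition \eqref{eq:pa} follows from
\[
p_k+\alpha_k\Z_f=\tau_k(\hat p_k+\hat\alpha_k\Z_f)\oplus(1-\tau_k)\Z_f\subseteq\Z.
\]
The left side of \eqref{eq:pd} equals
\[
\tau_{k+1}S_1\oplus(\tau_k-\tau_{k+1})S_2\oplus(1-\tau_k)S_3,
\]
where
\begin{align*}
S_1&=G^i\hat p_k-\hat s_k^i+\hat\alpha_kG^i\Z_f\oplus(1-\hat\mu_k)\W,\\
S_2&=G^i\hat p_k+\hat\alpha_kG^i\Z_f\oplus\W,\\
S_3&=G^i\Z_f\oplus\W.
\end{align*}
We have $S_1\subseteq\hat\alpha_{k+1}\X_f$ by \eqref{eq:pd}, and $S_3\subseteq(1-\delta)\X_f$ by \eqref{eq:term}. Adding \eqref{eq:pc} and \eqref{eq:pd} for the given plan yields
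\[
S_2\subseteq\hat y_k+\Sigma(\hat\sigma_k)\B\oplus\hat\alpha_{k+1}\X_f\subseteq\X\subseteq\kappa\X_f,
\]
where the middle inclusion uses \eqref{eq:pb}, and \eqref{eq:pa} at $k+1$. The definition of $q$ gives $\kappa(1-q)+(1-\delta)q=1$. Multiplying by $q^{N-k-1}$,
\[
\kappa(\tau_k-\tau_{k+1})+(1-\delta)(1-\tau_k)=1-\tau_{k+1}.
\]
So the left side of \eqref{eq:pd} lies in $(\tau_{k+1}\hat\alpha_{k+1}+1-\tau_{k+1})\X_f=\alpha_{k+1}\X_f$. We have constructed a closed plan, and it covers every point of $\tau_0x+(1-\tau_0)\X_f$.

(iii) We use a scalar system of the kind in \cite[Example~1]{liu}, with no matrix uncertainty. Let $A=1/q$, $B=1$, $\X=[-\kappa,\kappa]$, $\mathcal U=[-A,A]$ and $\W=[\delta-1,1-\delta]$. Use the box template and $\Z_f=\{(x,-Ax):|x|\le1\}$, which satisfies \eqref{eq:term}. Since $A(\kappa-1)+1-\delta=\kappa$, the lumped plan
\[
p_0=(x,-Ax/\kappa),\qquad p_k=(\kappa\xi_{k-1},-A\xi_{k-1})
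\]
covers any $x\in\X$. Hence $\mathcal A_N=\X$.

Let $x_0\in\mathcal R_N$ and $w_t\equiv1-\delta$. After $N$ shifts a closed plan is the idle plan. By Lemma~\ref{lem:shift}(ii), there are therefore admissible inputs for which $x_N\le1$. For any admissible input,
\[
\kappa-x_{t+1}\le\kappa-Ax_t+A-(1-\delta)=A(\kappa-x_t).
\]
Thus $\kappa-1\le A^N(\kappa-x_0)$, that is, $x_0\le(1-q^N)\kappa+q^N$. The lower bound follows by symmetry. \hfill$\square$

\subsection*{D. Proof of Theorem~\ref{th:iss}}
By \eqref{eq:init}, $z_t=p_0+z'$ with $z'\in g\Z_f$ and $\|p_0\|\le b_t$. Let $c_G=\max_{i,l}\|(H_lG^i)^\top\|_1$. Sublinearity of $\gamma$ and \eqref{eq:g} give
\begin{align*}
\gamma(x_{t+1})&\le\gamma(G_tp_0)+\gamma(G_tz')+\gamma(w_t)\\
&\le c_Gb_t+\rho g+\gamma(w_t)\\
&\le\rho\gamma(x_t)+a(\nu-\lambda)b_t+\gamma(w_t).
\end{align*}
By \eqref{eq:budget}, $ab_{t+1}\le a\lambda b_t+a\eta\gamma(w_t)$. Adding the two inequalities and using $\rho<\nu$ proves \eqref{eq:lyap}. Finally, $\gamma(x_t)\le U_t$, $U_0\le(c_f+a\beta)\|x_0\|$, and $\gamma$ is bounded above and below by positive multiples of $\|\cdot\|$. Iterating \eqref{eq:lyap} gives \eqref{eq:iss}. \hfill$\square$

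\subsection*{E. Proof of Theorem~\ref{th:cost}}
Idle stages satisfy \eqref{eq:cons}, because $\bar G\in\mathcal G$ and $0\in\W$. So the idle plan is consistent, and shifts preserve consistency.

Let $\mathcal M$ be the set of triples $(x,b,v)$ for which some consistent, closed, $b$-bounded plan of length $N$ covers $x$ and produces $v$. It is a projection of a polyhedron, hence a polyhedron. The components $x$ and $v$ are bounded on $\mathcal M$ by \eqref{eq:pa}. By Lemma~\ref{lem:shift}(i),
\[
V(x,b)=\min\{J(x,v):(x,b,v)\in\mathcal M\}.
\]
The quadratic form $J$ is positive definite in $(x,v)$, since $J=0$ forces every $\bar z_k$ to vanish. This gives $V(x,b)\ge c_1\|x\|^2$. For $x\in\X_f$, the idle plan and \eqref{eq:lmi} give $V(x,b)\le x^\top P_Nx$. For $x\notin\X_f$ we have $\|x\|>1/c_f$, and $J$ is bounded on $\mathcal M$. Hence, wherever the program is feasible,
\begin{equation}\label{eq:upper}
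V(x,b)\le c_2\|x\|^2.
\end{equation}

\noindent\textbf{Step 1: (Comparison with $J^\star$)} Take a feasible point of the horizon-$n$ problem of Section~\ref{sec:prob}, with $n\le N$. Turn it into a closed plan of length $N$ as in Remark~\ref{rem:embed} and the proof of Theorem~\ref{th:roa}(i). This plan is consistent. For $k\le n-2$ we have $y_k=\bar Gp_k$ and $\alpha_k=0$. For $k=n-1$, \eqref{eq:last} gives $\bar Gp_{n-1}\in\X_f$. The later stages are idle.

The trajectory that defines $J$ follows the given nominal trajectory for $n$ steps and then uses $K$. By \eqref{eq:lmi}, $J$ is at most the horizon-$n$ cost. Therefore $\mathcal F_n\subseteq\bar{\mathcal R}_N$, and $\bar{\mathcal R}_N$ is convex as a projection of $\mathcal M$. Let $\mathcal M_0$ be the projection of $\mathcal M$ onto $(x,v)$. For $x\in\bar{\mathcal R}_N$, let $v^\circ(x)$ minimize $J(x,v)$ subject to $(x,v)\in\mathcal M_0$. We have shown that
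\begin{equation}\label{eq:compare}
J(x,v^\circ(x))\le J^\star(x)\quad\text{for }x\in\textstyle\bigcup_{n\le N}\mathcal F_n.
\end{equation}

\noindent\textbf{Step 2: (Initial budget)} On $\mathcal M_0$ define $\phi(x,v)=\min\{b:(x,b,v)\in\mathcal M\}\ge0$. Its epigraph is the polyhedron $\mathcal M$, so on $\mathcal M_0$ it is a maximum of finitely many affine functions. The idle plan gives $\phi(0,0)=0$. Hence $\phi(x,v)\le L_1\|(x,v)\|$ for some $L_1$.

The value $J(x,v^\circ(x))$ equals $V(x,b)$ for $b\ge\phi(x,v^\circ(x))$. By \eqref{eq:upper} and positive definiteness of $J$, $\|(x,v^\circ(x))\|\le L_2\|x\|$ for some $L_2$. Put $\beta_1=L_1L_2$. For $\beta\ge\beta_1$ the program is feasible at $t=0$, with $V_0=J(x_0,v^\circ(x_0))$. The induction in the proof of Theorem~\ref{th:feas} applies because shifts preserve consistency. The proof of Theorem~\ref{th:iss} uses only \eqref{eq:mpc} and \eqref{eq:budget}. This proves (i).

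\noindent\textbf{Step 3: (Decrease)} Consider the optimal plan at time $t$. Since $z_t-p_0\in g\Z_f$, we have $u_t=Kx_t+v_0$, so $\bar z_0=z_t$. By \eqref{eq:cons} and \eqref{eq:pb},
\[
\bar Gz_t\in y_0+\alpha_1\X_f=\Pi p_1(0)+\alpha_1\X_f.
\]
So the shift at $\xi_0=0$ covers $\bar Gz_t$. It is $\lambda b_t$-bounded and produces $(v_1,\dots,v_{N-1},0)$. By \eqref{eq:lmi},
\begin{equation}\label{eq:dec}
V(\bar Gz_t,\lambda b_t)\le V_t-\ell(z_t).
\end{equation}
By Lemma~\ref{lem:shift}, the program is also feasible at $(x_{t+1},\lambda b_t)$.

We now use Hoffman's bound \cite{hoffman}: for each matrix $D$ there is $L_D$ such that, whenever $\{v:Dv\le r\}$ is nonempty, the distance from any $v'$ to this set is at most $L_D\|\max\{Dv'-r,0\}\|$. Write $\mathcal M$ as $Dv\le r_0+D_xx+D_bb$. Suppose the program is feasible at both $(x,b)$ and $(x',b)$. The minimizer at $(x',b)$ is then within $L_D\|D_x(x-x')\|$ of a point feasible at $(x,b)$. Since $J$ is Lipschitz on the bounded set $\mathcal M_0$, it follows that $V(x,b)\le V(x',b)+L\|x-x'\|$, with $L$ independent of $b$. Finally, $V$ is nonincreasing in $b$, so
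\[
V_{t+1}\le V(x_{t+1},\lambda b_t)\le V(\bar Gz_t,\lambda b_t)+L\|\tilde w_t\|.
\]
With \eqref{eq:dec} this proves (ii). Summing over $t<T$, and using $V_T\ge0$, Step~2 and \eqref{eq:compare}, proves (iii). \hfill$\square$

\end{document}
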